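\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Flat Orthonormal Bases and the Price of Uncorrelated Components in Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard principal components are uncorrelated and have orthogonal loading vectors. Sparse principal components usually lose at least one of these properties. Lu and Zhang proposed to retain both by requiring orthonormal loadings and bounding every covariance between two components by a tolerance $\Delta$. In this paper we determine the worst-case cost of this requirement in sparsity. Given any covariance matrix of norm one, any orthonormal loadings, and any division of them into groups of size $m$, we show that rotations within the groups reduce all covariances to $O(1/\sqrt m)$. The tolerance $\Delta$ can therefore be met, with no loss of explained variance, by multiplying the number of nonzero loadings by $O(\Delta^{-2})$ and their $l_1$-norm by $O(\Delta^{-1})$. These factors do not depend on the number of variables or components, and no such factors of smaller order are possible. The proof rests on a general theorem: every $m$-dimensional subspace of $\R^N$ or $\C^N$ has an orthonormal basis all of whose entries are $O(1/\sqrt m)$, with an absolute constant. As a second application, we show that the holomorphic sections of the powers of a positive line bundle over a compact complex manifold have uniformly bounded orthonormal bases. In particular, so do the homogeneous polynomials on the unit sphere of $\C^n$ for every $n$, which Bourgain had proved for $n=2$ and $n=3$.
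\end{abstract}

\section{Introduction}\label{intro}

Principal component analysis (PCA) replaces $p$ observed variables by $r$ linear combinations of them, called principal components (PCs). If $\Sigma$ is the covariance matrix of the variables and the columns of $V\in\R^{p\times r}$ are the loading vectors, then the components have covariance matrix $V^T\Sigma V$. Taking leading eigenvectors of $\Sigma$ as loading vectors achieves three things at once:
\begin{itemize}
\item[1.] the explained variance $\tr(V^T\Sigma V)$ is maximal among orthonormal loadings;
\item[2.] the components are uncorrelated;
\item[3.] the loading vectors are orthogonal.
\end{itemize}
Eigenvectors, however, are typically dense, and a component that involves every variable is hard to interpret.

Many methods have been designed to produce sparse loadings instead. Jolliffe \cite{Jol95} studied rotations of the standard PCs and pointed out that a rotation generally sacrifices property 2 or property 3. Optimization models were later proposed by Jolliffe et al.\ \cite{JTU03}, Zou et al.\ \cite{ZHT06}, d'Aspremont et al.\ \cite{DEJL07} and Journ\'ee et al.\ \cite{JNRS10}, among others. Lu and Zhang \cite{LZ12} introduced a formulation that addresses all three properties. It maximizes the $l_1$-penalized explained variance subject to
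\begin{equation}\label{constr}
V^TV=I,\qquad |V_i^T\Sigma V_j|\le\Delta\quad\forall i\ne j.
\end{equation}
Their experiments showed a marked conflict between sparsity, explained variance and a small tolerance $\Delta$. The recent software of Cory-Wright and Pauphilet \cite{CP26} offers orthogonality and zero correlation as alternative constraints, and Del Pia and Zhou \cite{DZ26} study the computational difficulty caused by orthogonality alone.

To our knowledge, the size of this conflict has not been determined. Suppose that $r$ sparse orthonormal loading vectors explain a satisfactory amount of variance. How much denser must they become in order to satisfy \eqref{constr} as well? Let $\|\Sigma\|=1$. Diagonalizing the covariance matrix of the components can multiply the number of nonzero loadings by $r$. Truncated Jacobi methods, such as those of \cite{LGT18}, limit the number of plane rotations, but each rotation can double the size of a support. Independent random rotations within groups of $m$ components give covariances of order $\sqrt{(\log r)/m}$, which is of no use when $m$ is fixed and $r$ is large.

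In this paper we show that the cost is bounded independently of $p$ and $r$, and we find its order. For every division of the components into groups of size at least $m$, there are rotations within the groups after which every covariance is at most $C/\sqrt m$ in absolute value, where $C$ is an absolute constant (Theorem \ref{decor}). No sparsity, eigenvalue gap or statistical model is assumed for $\Sigma$. It follows that \eqref{constr} costs a factor $O(\Delta^{-2})$ in the number of nonzero loadings and $O(\Delta^{-1})$ in the $l_1$-norm, and nothing in explained variance (Theorem \ref{price}). Both orders are optimal among bounds that are uniform in $r$, even if arbitrary new loadings and a small loss of variance are allowed (Proposition \ref{lower2}). The result may be compared with the paving theorem of Marcus, Spielman and Srivastava \cite{MSS15}. There the partition is chosen and only the diagonal blocks are controlled, in operator norm. Here the partition is prescribed and all blocks are controlled, entry by entry.

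The main work is to prove a general theorem on orthonormal bases (Theorem \ref{flat}). For every real or complex matrix $A$ with $m$ columns, there is an orthogonal or unitary matrix $Q$ with
\begin{equation}\label{flat-intro}
\max_{i,j}|(AQ)_{ij}|\le C\|A\|/\sqrt m,
\end{equation}
and a given quadratic form can be flattened by the same $Q$. A random $Q$ loses a factor $\sqrt{\log m}$ in \eqref{flat-intro}, already for $A=I$. The removal of such logarithms for a \emph{single} vector goes back to Spencer \cite{Spe85} and Gluskin \cite{Glu89}. The closest result we know is that of Ball and Prodromou \cite{BP09}: every central section of the cube $[-1,1]^N$ carries a probability measure whose second moment matrix dominates the identity on the subspace. Inequality \eqref{flat-intro} says that, up to an absolute constant, this measure can be taken uniform on $m$ orthogonal vectors of equal length.

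The difficulty in \eqref{flat-intro} is to obtain a \emph{complete} basis, and the same difficulty is familiar in complex analysis. Bourgain constructed uniformly bounded orthonormal bases of homogeneous polynomials on the unit spheres of $\C^2$ \cite{Bou85} and $\C^3$ \cite{Bou16}. The corresponding question in higher dimensions, and for sections of positive line bundles, is discussed in \cite{SZ03,Shi15}. Shiffman \cite{Shi15} obtained uniformly bounded orthonormal systems spanning a fixed fraction of the dimension, and Marzo and Ortega-Cerd\`a \cite{MO15} reached any fraction less than one. We are not aware of an earlier construction of complete bases in general. Such bases follow quickly from \eqref{flat-intro} (Theorem \ref{sections}).

Section \ref{formulation} formulates the decorrelation problem and proves the lower bounds. Section \ref{method} develops the construction of flat orthonormal bases. It is applied to sparse PCA in Section \ref{spca} and to holomorphic sections in Section \ref{holo}. Section \ref{concl} discusses limitations and open questions.

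\subsection{Notation}

The symbol $\F$ stands for $\R$ or $\C$, and $X^*$ is the conjugate transpose of $X$. When $\F=\R$, the words Hermitian and unitary mean symmetric and orthogonal. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a vector or matrix $X$, the quantities $\|X\|_{\max}$, $\|X\|_1$ and $\|X\|_0$ are the largest modulus of an entry, the sum of the moduli of all entries, and the number of nonzero entries. The $i$th columns of loading matrices $U$ and $V$ are $U_i$ and $V_i$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The \emph{compression} of an operator $H$ to a subspace $E$ is $PHP$ restricted to $E$, where $P$ is the orthogonal projection onto $E$.

\section{Formulation of the decorrelation problem}\label{formulation}

In this section we set up the problem and establish what no method can achieve.

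Let $\Sigma\succeq0$ be a population or sample covariance matrix. With a common penalty $\rho\ge0$ and a common tolerance $\Delta$, the formulation of \cite{LZ12} reads
\begin{equation}\label{LZ}
f^*(\rho,\Delta):=\max\left\{\tr(V^T\Sigma V)-\rho\|V\|_1:\ V\in\R^{p\times r}\text{ satisfies \eqref{constr}}\right\}.
\end{equation}
For $\Delta=\infty$ this is $l_1$-penalized PCA with orthogonality constraints only.

Suppose that $U\in\R^{p\times r}$ has sparse orthonormal columns, and let $G=U^T\Sigma U$. Given a partition of $\{1,\dots,r\}$ into blocks, a \emph{block rotation} is an orthogonal matrix $Q$ such that $Q_{ij}=0$ whenever $i$ and $j$ lie in different blocks. The loadings $V=UQ$ are orthonormal and explain the same variance as $U$. Each of them involves only the variables used in its own block. We wish to make the off-diagonal entries of $V^T\Sigma V=Q^TGQ$ small. We regard the partition as given, since interpretability is best preserved by mixing only related components.

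\begin{proposition}\label{lower1}
Let a partition contain two blocks of sizes $m'\le m$. There is $G\succeq0$ with $\|G\|=1$ such that, for every block rotation $Q$, some entry of $Q^TGQ$ linking these blocks has absolute value at least $1/(2\sqrt m)$.
\end{proposition}

\begin{proof}
Match the $m'$ indices of the first block with distinct indices of the second. Let $J$ be the adjacency matrix of this matching, and let $G=(I+J)/2$. The $m'\times m$ submatrix of $G$ linking the blocks has squared Frobenius norm $m'/4$, and block rotations preserve this quantity.
\end{proof}

We next show that the same obstruction is met by methods that are free to choose entirely new loadings. We use the following theorem of Kashin \cite{Kas77}; see also \cite{Sza78}.

\begin{lemma}\label{kashin}
There is an absolute constant $\gamma\in(0,1]$ such that, for every even $r$, some subspace $E\subseteq\R^r$ of dimension $r/2$ satisfies $\|x\|_1\ge\gamma\sqrt r\,\|x\|$ for all $x\in E\cup E^\perp$.
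\end{lemma}

\begin{proposition}\label{lower2}
Let $c=\gamma^2/544$, let $k\ge1$, let $r$ be even, and put $p=rk$. There are $\Sigma\succeq0$ with $\|\Sigma\|=1$ and $U\in\R^{p\times r}$ with the following properties.
\begin{itemize}
\item[(a)] The columns of $U$ are orthonormal, each has $k$ nonzero entries, and $\tr(U^T\Sigma U)=\tr\Sigma$.
\item[(b)] If $V\in\R^{p\times r}$ satisfies \eqref{constr} with $\Delta\le c/\sqrt r$ and $\tr(V^T\Sigma V)\ge(1-c)\tr\Sigma$, then
\[
\|V\|_1\ge\frac{\gamma}{2}\sqrt r\,\|U\|_1,\qquad \|V\|_0\ge\frac{\gamma^2}{4}\,r\,\|U\|_0.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let the columns of $U$ have disjoint supports of size $k$, with nonzero entries $k^{-1/2}$. Let $P$ be the orthogonal projection onto the subspace $E$ of Lemma \ref{kashin}, and put $\Sigma=\frac12U(I+P)U^T$. Then (a) holds, and moreover $\Sigma^2\preceq\Sigma$, $UU^T\preceq2\Sigma$ and $\tr\Sigma\le r$.

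Let $V$ be as in (b). Put $\Pi=I-VV^T$ and $\theta_i=V_i^T\Sigma V_i$. Since $\tr(\Pi\Sigma)\le cr$,
\[
\sum_i\|\Sigma V_i-\theta_iV_i\|^2=\sum_{i\ne j}(V_j^T\Sigma V_i)^2+\|\Pi\Sigma V\|_F^2\le c^2r+\tr(\Pi\Sigma^2)\le2cr.
\]
Write $V_i=Ux_i+Uy_i+z_i$ with $x_i\in E$, $y_i\in E^\perp$ and $U^Tz_i=0$. Then $\sum_i\|z_i\|^2=\tr(\Pi UU^T)\le2cr$, and
\[
\|\Sigma V_i-\theta_iV_i\|^2\ge(1-\theta_i)^2\|x_i\|^2+(\tfrac12-\theta_i)^2\|y_i\|^2\ge\tfrac1{16}\min\{\|x_i\|^2,\|y_i\|^2\}.
\]
Let $w_i$ be the longer of $Ux_i$ and $Uy_i$, and let $d_i=\|V_i-w_i\|$. The above bounds give $\sum_id_i^2\le34cr$, and hence $\sum_id_i\le\gamma r/4$. By Lemma \ref{kashin}, $\|w_i\|_1\ge\gamma\sqrt p\,(1-d_i)$. Thus
\[
\|V_i\|_1\ge\|w_i\|_1-\sqrt p\,d_i\ge\sqrt p\,(\gamma-2d_i).
\]
Summing gives $\|V\|_1\ge\gamma r\sqrt p/2$, and the Cauchy--Schwarz inequality gives $\|V\|_0\ge\|V\|_1^2/r$. Since $\|U\|_1=r\sqrt k$ and $\|U\|_0=p$, statement (b) follows.
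\end{proof}

For $0<\Delta\le c/2$, take $r$ to be the largest even integer not exceeding $c^2/\Delta^2$. The constraints \eqref{constr} then force a factor of order $\Delta^{-2}$ in the number of nonzero loadings and of order $\Delta^{-1}$ in the $l_1$-norm. The next two sections show that nothing worse can occur.

\section{A sequential method for flat orthonormal bases}\label{method}

In this section we prove \eqref{flat-intro}. The basis vectors are selected one at a time, each in the orthogonal complement of its predecessors. When this complement has dimension $n$ and $\|A\|\le1$, one can find a unit vector $q$ in it with $\|Aq\|_{\max}=O(n^{-1/2})$. A final recombination can replace these unequal bounds by their root mean square. This alone gives only $\sqrt{(\log m)/m}$, because the harmonic series diverges. We will therefore select the vectors so that the projections of all rows of $A$ onto the remaining subspace shrink, and we will show that shorter rows allow flatter vectors. The resulting gain of a small power of $n/m$ removes the logarithm.

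Let $E$ be a finite-dimensional inner product space and $0<\theta\le1$. A finite family $\cA$ of vectors in $E$, with repetitions allowed, is called \emph{$\theta$-admissible} if
\begin{equation}\label{adm}
\sum_{a\in\cA}|a^*x|^2\le\|x\|^2\quad\forall x\in E,\qquad \|a\|^2\le\theta\quad\forall a\in\cA.
\end{equation}
The orthogonal projection of a $\theta$-admissible family onto a subspace is $\theta$-admissible in that subspace.

\subsection{A bounded random vector}

We begin with a random vector that has small inner products with an admissible family and yet has variance of order one in every direction. For $\theta=1$, the existence of a bounded vector with such a lower bound on the variance is the theorem of \cite{BP09}. We need in addition the improvement for small $\theta$, as well as log-concavity. The lower bound below is an instance of the Cram\'er--Rao inequality; see \cite{CP23} for a similar use of it.

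\begin{lemma}\label{random}
Let $\cA$ be $\theta$-admissible in a real space $E$. There is a random vector $x\in E$ with an even log-concave density such that
\[
|a^Tx|\le4\theta^{1/4}\quad\forall a\in\cA,\qquad \tfrac12I\preceq\Ex\,xx^T\preceq I.
\]
\end{lemma}

\begin{proof}
We may discard the zero vectors of $\cA$. Put $R=4\theta^{1/4}$ and $\omega(t)=\max\{1-t^4,0\}^3$. The function $\omega$ is twice continuously differentiable. On $(-1,1)$ it equals $e^{-\psi}$, where
\[
\psi(t)=-3\log(1-t^4),\qquad\psi''(t)=\frac{36t^2+12t^6}{(1-t^4)^2}.
\]
Thus $\omega$ is even and log-concave, and $\psi''$ increases with $|t|$. Moreover,
\begin{equation}\label{omega}
\psi''(t)\omega(t)\le48t^2\quad(|t|<1),\qquad\omega(t)\ge1-3t^4\quad(t\in\R).
\end{equation}
Let $x$ have the density
\begin{equation}\label{density}
\pi(x)\ \propto\ e^{-\|x\|^2/2}\prod_{a\in\cA}\omega(a^Tx/R).
\end{equation}
It is even and log-concave, and it vanishes unless $|a^Tx|<R$ for all $a$.

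We use two standard facts. Marginals of log-concave functions are log-concave \cite{Pre73}. Also, under any probability measure on the line, a nondecreasing function of $|s|$ and a nonincreasing function of $|s|$ have nonpositive covariance.

For a unit vector $u$, the density of $s=u^Tx$ is proportional to $e^{-s^2/2}h(s)$, where $h$ is even and log-concave, hence nonincreasing in $|s|$. The second fact gives $\Ex(u^Tx)^2\le1$.

Now fix $a\in\cA$ and put $\sigma=\|a\|/R$, so that $\sigma^2\le\sqrt\theta/16$. The density of $s=a^Tx/\|a\|$ is proportional to $e^{-s^2/2}\omega(\sigma s)h_a(s)$, where $h_a$ is again even and log-concave. Apply the second fact to the measure proportional to $e^{-s^2/2}\omega(\sigma s)\,ds$. Together with \eqref{omega}, it yields
\begin{equation}\label{psi}
\Ex\,\psi''(a^Tx/R)\le\frac{\int_{|\sigma s|<1}\psi''(\sigma s)\omega(\sigma s)e^{-s^2/2}\,ds}{\int\omega(\sigma s)e^{-s^2/2}\,ds}\le\frac{48\sigma^2}{1-9\sigma^4}\le4\sqrt\theta.
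\end{equation}

Write $\pi=e^{-\Lambda}$ on the open set where $\pi>0$, and let $u$ be a unit vector. The function $\pi$ is twice continuously differentiable on $E$ and decays rapidly together with its first two derivatives. Hence $\int(u^Tx)\,\partial_u\pi=-1$ and $\int\partial_u^2\pi=0$. These identities say that
\[
\Ex[(u^Tx)\,\partial_u\Lambda]=1,\qquad\Ex(\partial_u\Lambda)^2=\Ex\,\partial_u^2\Lambda.
\]
By \eqref{adm} and \eqref{psi},
\[
\Ex\,\partial_u^2\Lambda=1+R^{-2}\sum_{a\in\cA}(a^Tu)^2\,\Ex\,\psi''(a^Tx/R)\le1+\frac{4\sqrt\theta}{R^2}=\frac54.
\]
The Cauchy--Schwarz inequality now gives $\Ex(u^Tx)^2\ge4/5$.
\end{proof}

The next lemma shows that a positive semidefinite quadratic form in this vector is usually comparable to its trace.

\begin{lemma}\label{forms}
Let $x$ be as in Lemma \ref{random}, let $H\succeq0$, and let $0<\epsilon<1$. With probability at least $1-7\sqrt\epsilon$,
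\[
\epsilon\tr H\le x^THx\le\epsilon^{-1}\tr H.
\]
\end{lemma}

\begin{proof}
Assume $H\ne0$. By Markov's inequality, the upper bound fails with probability at most $\epsilon$.

An even log-concave density on the line with variance $v$ is bounded by $(2v)^{-1/2}$ \cite{Hen80}. So for every unit vector $u$, the event $(u^Tx)^2\le2\epsilon$ has probability at most $2\sqrt{2\epsilon}$. Let $H=\sum_jh_ju_ju_j^T$ be a spectral decomposition. If $x^THx<\epsilon\tr H$, then the sum of the $h_j$ over the indices with $(u_j^Tx)^2\le2\epsilon$ is at least $\frac12\tr H$. By Markov's inequality this has probability at most $4\sqrt{2\epsilon}$. Finally, $4\sqrt{2\epsilon}+\epsilon\le7\sqrt\epsilon$.
\end{proof}

\subsection{Selection of one basis vector}

The following proposition supplies a single step of the method. The form $W$ will be used to shorten the rows. The form $S$ will account for the covariances within a block.

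\begin{proposition}\label{step}
There are absolute constants $C_1\ge1$ and $0<c_1\le1$ with the following property. Let $E$ have dimension $n\ge1$ over $\F$, and let $\cA$ be $\theta$-admissible in $E$. Let $S$ and $W$ be Hermitian operators on $E$ with $\tr S=0$ and $W\succeq0$. Then some unit vector $q\in E$ satisfies
\begin{equation}\label{step-cond}
|a^*q|\le\frac{C_1\theta^{1/4}}{\sqrt n}\quad\forall a\in\cA,\qquad q^*Sq=0,\qquad q^*Wq\ge\frac{c_1\tr W}{n}.
\end{equation}
\end{proposition}

\begin{proof}
First let $\F=\R$ and $S\ne0$. Write $E=E_+\oplus E_-$, where $E_+$ and $E_-$ are spanned by the eigenvectors of $S$ with nonnegative and negative eigenvalues, respectively. Since $\tr S=0$, the compressions of $S$ to $E_+$ and of $-S$ to $E_-$ have the same trace $\tau>0$.

Apply Lemma \ref{random} to the projections of $\cA$ onto $E_+$ and $E_-$, obtaining random vectors $x_\pm\in E_\pm$. Put $\epsilon=10^{-4}$. Apply Lemma \ref{forms} to $x_\pm$ and the compressions of $I$, $\pm S$ and $W$ to $E_\pm$. The six resulting events hold together with probability at least $0.58$. Fix an outcome for which they do. Then the numbers $\xi_\pm=\pm x_\pm^TSx_\pm/\tau$ lie in $[\epsilon,\epsilon^{-1}]$. Let
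\[
y=\xi_+^{-1/2}x_++\varsigma\,\xi_-^{-1/2}x_-,
\]
where the sign $\varsigma\in\{-1,1\}$ is chosen so that $\varsigma\,x_+^TWx_-\ge0$. Since $x_+^Tx_-=x_+^TSx_-=0$, we have $y^TSy=0$ and
\[
\epsilon^2n\le\|y\|^2\le\epsilon^{-2}n,\qquad y^TWy\ge\epsilon^2\tr W,\qquad|a^Ty|\le8\epsilon^{-1/2}\theta^{1/4}\quad\forall a\in\cA.
\]
Thus $q=y/\|y\|$ satisfies \eqref{step-cond} with $C_1=8\epsilon^{-3/2}$ and $c_1=\epsilon^4$. If $S=0$, the same bounds hold with $E_+=E$ and $y=x_+$.

Now let $\F=\C$. Regard $E$ as a real space of dimension $2n$, with inner product $\operatorname{Re}x^*y$. The family consisting of $a$ and $ia$ for all $a\in\cA$ is $\theta$-admissible in this space, because
\[
(\operatorname{Re}a^*x)^2+(\operatorname{Re}\,(ia)^*x)^2=|a^*x|^2.
\]
The operators $S$ and $W$ become real symmetric operators, and their traces are doubled. The real case therefore gives \eqref{step-cond} with the same constants.
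\end{proof}

\subsection{The sequential method}

Throughout this subsection, $A\in\F^{N\times m}$ has rows $a_1^*,\dots,a_N^*$, and $S\in\F^{m\times m}$ is Hermitian, with
\begin{equation}\label{normal}
\tr S=0,\qquad A^*A+S^2\preceq I.
\end{equation}
We use the parameters
\[
\beta=\frac{c_1}8,\quad\ell=\left\lceil\log_2(4m)+\frac2{c_1}\right\rceil,\quad t_n=\left(\frac nm\right)^\beta,\quad\theta_n=\min\left\{1,\,2\left(\frac nm\right)^{\beta/2}\right\}.
\]
There is an absolute constant $m_0$ such that
\begin{equation}\label{large}
\ell C_1^2\le m^{1/4}\qquad\text{whenever } m\ge m_0,
\end{equation}
and we assume that $m\ge m_0$. The iterations are indexed by the dimension $n$ of the remaining subspace.

\medskip
\noindent{\bf Sequential selection method:}\\[3pt]
Set $E_m=\F^m$ and $\cA_m=(a_1,\dots,a_N)$. For $n=m,m-1,\dots,1$:
\begin{itemize}
\item[1)] Let $P_n$ be the orthogonal projection onto $E_n$, and put $u_n(a)=\|P_na\|^2$. Call $a\in\cA_n$ \emph{long} if $u_n(a)\ge\ell C_1^2/n$, and \emph{short} otherwise. Set
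\[
W_n=\sum_{a\text{ long}}u_n(a)^{\ell-1}(P_na)(P_na)^*.
\]
\item[2)] Obtain $q_n\in E_n$ from Proposition \ref{step}, applied with $\theta=\theta_n$ to the family $P_n\cA_n$ and the compressions of $S$ and $W_n$ to $E_n$.
\item[3)] Set $E_{n-1}=E_n\cap q_n^\perp$. Form $\cA_{n-1}$ by appending $\sqrt{t_n}\,Sq_n$ to $\cA_n$.
\end{itemize}
\noindent{\bf end}
\medskip

We now show that step 2) can always be carried out, and we bound the resulting vectors.

\begin{proposition}\label{greedy}
The method is well defined and produces an orthonormal basis $q_1,\dots,q_m$ of $\F^m$. With $\mu_n=(m/n)^{1/2-\beta/8}$, we have
\begin{equation}\label{greedy-bd}
|a_i^*q_n|\le\frac{2C_1\mu_n}{\sqrt m},\qquad|q_j^*Sq_n|\le\frac{2C_1\mu_j\mu_n}{\sqrt m}\qquad\forall i,j,n.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that the method has reached iteration $n$. The compression of $S$ to $E_n$ has trace $\tr S-\sum_{j>n}q_j^*Sq_j=0$. By \eqref{normal},
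\[
\sum_{a\in\cA_n}aa^*=A^*A+S\Big(\sum_{j>n}t_jq_jq_j^*\Big)S\preceq I.
\]
In particular, $u_n(a)\le1$ and $\sum_{a\in\cA_n}u_n(a)\le n$. To justify step 2), it remains to prove that
\begin{equation}\label{short-rows}
u_n(a)\le2(n/m)^{\beta/2}\qquad\forall a\in\cA_n.
\end{equation}

Let $n_0=\lfloor\sqrt m\rfloor$. We show by downward induction that
\begin{equation}\label{potential}
\Phi_n:=\sum_{a\in\cA_n}u_n(a)^\ell\le4m\,t_n^\ell\qquad\text{for } n_0\le n\le m.
\end{equation}
Since $(4m)^{1/\ell}\le2$, inequality \eqref{potential} implies $u_n(a)\le2t_n$, and hence \eqref{short-rows} for the same $n$. For $n=m$ it holds because $\Phi_m\le m$.

Assume \eqref{potential} for some $n>n_0$. Then $n>\sqrt m$, and $q_n$ is defined. For $a\in\cA_n$ put $z(a)=|a^*q_n|^2$, so that $u_{n-1}(a)=u_n(a)-z(a)$. By \eqref{step-cond}, $z(a)\le C_1^2/n$. If $a$ is long, it follows that $\ell z(a)/u_n(a)\le1$. Using $e^{-s}\le1-s/2$ on $[0,1]$, we obtain
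\[
u_{n-1}(a)^\ell\le u_n(a)^\ell-\frac\ell2\,u_n(a)^{\ell-1}z(a)\qquad\text{for long } a.
\]
The last condition in \eqref{step-cond} gives
\[
\sum_{a\text{ long}}u_n(a)^{\ell-1}z(a)=q_n^*W_nq_n\ge\frac{c_1}n\sum_{a\text{ long}}u_n(a)^\ell.
\]
The terms of the short vectors do not increase, and the appended vector contributes at most $t_n^\ell$ to $\Phi_{n-1}$. With $\eta=c_1\ell/(2n)$, we conclude that
\begin{equation}\label{recur}
\Phi_{n-1}\le(1-\eta)\Phi_n+\eta\sum_{a\text{ short}}u_n(a)^\ell+t_n^\ell.
\end{equation}
By \eqref{large}, we have $\eta\le1$, and every short vector has $u_n(a)\le m^{-1/4}$. Also $\ell\ge2$ and $t_n\ge m^{-\beta/2}\ge m^{-1/8}$. Therefore
\[
\sum_{a\text{ short}}u_n(a)^\ell\le n\,m^{-(\ell-1)/4}\le m\cdot m^{-\ell/8}\le m\,t_n^\ell.
\]
In addition, $\eta m\ge c_1\ell/2\ge1$. Substituting these bounds into \eqref{recur} yields
\[
\Phi_{n-1}\le\big[4m(1-\eta)+2\eta m\big]t_n^\ell=4m(1-\eta/2)\,t_n^\ell.
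\]
Since $n\ge2$, we have
\[
(t_{n-1}/t_n)^\ell=(1-1/n)^{\beta\ell}\ge e^{-2\beta\ell/n}=e^{-\eta/2}\ge1-\eta/2.
\]
This completes the induction.

Now let $n<n_0$. The projections of the vectors of $\cA_{n_0}$ can only have become shorter. Each vector appended since then has squared norm at most $t_{n_0}$. Hence
\[
u_n(a)\le2t_{n_0}\le2m^{-\beta/2}\le2(n/m)^{\beta/2}.
\]
Thus \eqref{short-rows} holds at every iteration, and the method is well defined.

By \eqref{step-cond}, every $a\in\cA_n$ satisfies
\[
|a^*q_n|\le C_1\theta_n^{1/4}/\sqrt n\le2C_1\mu_n/\sqrt m.
\]
Taking $a=a_i$ gives the first bound in \eqref{greedy-bd}. For $j>n$, take $a=\sqrt{t_j}\,Sq_j$ and note that $t_j^{-1/2}=(m/j)^{\beta/2}\le\mu_j$. This gives the second bound. The case $j<n$ follows by symmetry, and $q_n^*Sq_n=0$.
\end{proof}

\begin{remark}
The choice of $W_n$ follows the multiplicative weights principle \cite{AHK12}: the rows that have been shortened least receive the most weight.
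\end{remark}

\subsection{Recombination of the basis vectors}

The numbers $\mu_n$ are unbounded, but their mean square is bounded. The few vectors with large $\mu_n$ can therefore be diluted among the others. We do this with Haar matrices. This device is due to Olevski\u\i\ \cite{Ole75}, and it was used by Ovsepian and Pe\l czy\'nski \cite{OP75} to construct bounded systems.

\begin{lemma}\label{mix}
Let $\mu_1,\dots,\mu_m$ and $\nu$ be positive numbers with $\sum_j\mu_j^2\le m\nu^2$. There is a real orthogonal $m\times m$ matrix $O$ such that $\sum_j\mu_j|O_{jk}|\le7\nu$ for every $k$.
\end{lemma}

\begin{proof}
Call $j$ large if $\mu_j>2\nu$. For such $j$, let $T_j$ be the least power of two that is at least $\mu_j^2/(4\nu^2)$. Then $T_j<\mu_j^2/(2\nu^2)$, so the $T_j$ sum to at most $m/2$. We can thus form disjoint groups, one for each large $j$, consisting of $j$ and $T_j-1$ indices that are not large. Let $O$ act as the identity outside these groups.

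On a group of size $T=2^s$, let $O$ be the Haar matrix. One of its rows is constant and equal to $T^{-1/2}$, and we assign this row to the large index. The other rows correspond to the dyadic intervals of length $2^h$, $1\le h\le s$. Such a row equals $2^{-h/2}$ on one half of its interval, $-2^{-h/2}$ on the other half, and zero elsewhere. These rows are orthonormal, and each column meets one interval of each length. Its weighted sum is therefore at most $2\nu+2\nu\sum_{h\ge1}2^{-h/2}<7\nu$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{flat}
There is an absolute constant $C\ge1$ with the following property. For every $A\in\F^{N\times m}$ and every Hermitian $S\in\F^{m\times m}$, there is a unitary $Q\in\F^{m\times m}$ such that
\[
\|AQ\|_{\max}\le\frac{C\|A\|}{\sqrt m},\qquad\left\|Q^*SQ-\frac{\tr S}{m}I\right\|_{\max}\le\frac{C\|S\|}{\sqrt m}.
\]
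In particular, every $m$-dimensional subspace of $\F^N$ has an orthonormal basis whose entries have modulus at most $C/\sqrt m$.
\end{theorem}

\begin{proof}
If $m<m_0$, any $Q$ will do once $C\ge2\sqrt{m_0}$. Let $m\ge m_0$. Replace $S$ by $S-(\tr S/m)I$, which at most doubles its norm. Then rescale each of $A$ and $S$, unless it is zero, to have norm $1/\sqrt2$. It now suffices to prove bounds of order $m^{-1/2}$ under \eqref{normal}.

Let $q_1,\dots,q_m$ be given by Proposition \ref{greedy}. Since
\[
\frac1m\sum_{n=1}^m\mu_n^2\le\int_0^1s^{\beta/4-1}\,ds=\frac4\beta,
\]
Lemma \ref{mix} applies with $\nu=2/\sqrt\beta$. Put $Q=[q_1\ \cdots\ q_m]\,O$. By \eqref{greedy-bd},
\begin{align*}
|(AQ)_{ik}|&\le\sum_n|a_i^*q_n|\,|O_{nk}|\le14C_1\nu/\sqrt m,\\
|(Q^*SQ)_{kk'}|&\le\sum_{j,n}|O_{jk}|\,|q_j^*Sq_n|\,|O_{nk'}|\le98C_1\nu^2/\sqrt m.
\end{align*}
For the last assertion, let the columns of $A$ be any orthonormal basis of the subspace.
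\end{proof}

\begin{remark}
The order $m^{-1/2}$ is optimal, as $A=I$ shows. Also, $\|A\|$ cannot be replaced by the largest norm of a row, even when $N\le m$. Indeed, let the rows form a $\frac12$-net of the unit sphere of a subspace of $\R^m$ of dimension $d=\lfloor\log_5m\rfloor$. Every orthonormal basis of $\R^m$ contains a vector whose projection onto this subspace has norm at least $\sqrt{d/m}$. Hence $\|AQ\|_{\max}\ge\frac12\sqrt{d/m}$ for every orthogonal $Q$.
\end{remark}

\section{Flat orthonormal bases for sparse PCA}\label{spca}

In this section we apply Theorem \ref{flat} to the problem of Section \ref{formulation}, and we then discuss how the rotations can be computed.

\subsection{Decorrelation by block rotations}

Given a partition, let $m(i)$ denote the size of the block containing $i$.

\begin{theorem}\label{decor}
Let $G$ be a real symmetric $r\times r$ matrix, and let any partition of $\{1,\dots,r\}$ be given. Let $D$ be the diagonal matrix whose $i$th diagonal entry is the average of the $G_{jj}$ over the block containing $i$. There is a block rotation $Q$ such that
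\[
|(Q^TGQ-D)_{ij}|\le\frac{C\|G\|}{\sqrt{\max\{m(i),m(j)\}}}\qquad\forall i,j,
\]
where $C$ is the constant of Theorem \ref{flat}.
\end{theorem}

\begin{proof}
Number the blocks so that their sizes satisfy $m_1\le m_2\le\cdots$. We choose the diagonal blocks $Q_1,Q_2,\dots$ of $Q$ in this order. Suppose that $Q_1,\dots,Q_{b-1}$ have been chosen. Let $G_{<b,b}$ be the submatrix of $G$ with rows in the first $b-1$ blocks and columns in block $b$. Let $S$ be the principal submatrix of $G$ on block $b$, and put
\[
A=\Diag(Q_1,\dots,Q_{b-1})^T\,G_{<b,b},
\]
with $A=0$ if $b=1$. Both $A$ and $S$ have norm at most $\|G\|$. Take $Q_b$ from Theorem \ref{flat}.

The entries of $Q^TGQ-D$ linking block $b$ to earlier blocks are those of $AQ_b$. The entries within block $b$ are those of $Q_b^TSQ_b-(\tr S/m_b)I$. All are at most $C\|G\|/\sqrt{m_b}$ in absolute value, and later choices do not change them.
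\end{proof}

By Proposition \ref{lower1}, this bound is optimal up to the constant for every partition and every pair of distinct blocks. We now derive its consequences for formulation \eqref{LZ}.

\begin{theorem}\label{price}
Let $\Sigma\succeq0$, and let $U\in\R^{p\times r}$ have orthonormal columns. Let $\lambda\ge\|U^T\Sigma U\|$ and $0<\Delta\le\lambda$, and put
\[
K=\min\{r,\ 4C^2\lambda^2/\Delta^2\}.
\]
There is $V\in\R^{p\times r}$ such that:
\begin{itemize}
\item[(a)] $V^TV=I$ and $|V_i^T\Sigma V_j|<\Delta$ for all $i\ne j$;
\item[(b)] $VV^T=UU^T$, and hence $\tr(V^T\Sigma V)=\tr(U^T\Sigma U)$;
\item[(c)] $\max_i\|V_i\|_0\le K\max_i\|U_i\|_0$, $\ \|V\|_0\le K\|U\|_0$ and $\|V\|_1\le\sqrt K\,\|U\|_1$.
\end{itemize}
Consequently, for $\rho\ge0$ and $0<\Delta\le\|\Sigma\|$,
\begin{equation}\label{values}
f^*\big(2C\|\Sigma\|\rho/\Delta,\ \infty\big)\le f^*(\rho,\Delta)\le f^*(\rho,\infty).
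\end{equation}
\end{theorem}

\begin{proof}
Let $G=U^T\Sigma U$ and $m=\lfloor C^2\lambda^2/\Delta^2\rfloor+1$. Then $C\lambda/\sqrt m<\Delta$ and $2m\le4C^2\lambda^2/\Delta^2$. If $r<2m$, use a single block and let $Q$ diagonalize $G$. Otherwise, divide the indices into blocks with sizes between $m$ and $2m$, and take $Q$ from Theorem \ref{decor}. In both cases the blocks have size at most $K$, and $V=UQ$ satisfies (a) and (b).

Each row and column of $Q$ is a unit vector with at most $K$ nonzero entries, so its $l_1$-norm is at most $\sqrt K$. This gives (c).

For the first inequality in \eqref{values}, take $\lambda=\|\Sigma\|$ and apply (a)--(c) to a maximizer $U$ of the problem on the left. The second inequality is immediate.
\end{proof}

Thus, as far as the optimal value is concerned, the correlation constraints of \eqref{LZ} cost no more than an increase of the penalty by a factor $O(\|\Sigma\|/\Delta)$. Proposition \ref{lower2} shows that the orders in (c) cannot be improved uniformly in $r$.

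Covariances can be converted into correlations when $\Sigma$ is nonsingular. Taking $G=\Sigma$ in Theorem \ref{decor}, and noting that $v^T\Sigma v$ is at least the least eigenvalue of $\Sigma$ for every unit vector $v$, we obtain the following.

\begin{corollary}
Let $\Sigma$ be positive definite with condition number $\kappa$, and divide the variables in any way into groups of size at least $m$. There is an orthonormal basis of loading vectors, each supported in a single group, such that any two of the resulting components have correlation at most $C\kappa/\sqrt m$ in absolute value.
\end{corollary}

\begin{remark}
Lu and Zhang's augmented Lagrangian method requires a known feasible point, for which they use the standard PCs. Theorem \ref{price} provides a sparse feasible point from any sparse orthonormal loadings. All inequality constraints are inactive there, so Robinson's condition holds at that point by Proposition 4.2(c) of the 2009 preprint of \cite{LZ12}.
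\end{remark}

\subsection{Computation of the rotations}

The construction can be carried out in expected polynomial time, if real arithmetic is exact and symmetric eigendecomposition is counted as a polynomial-time operation. The only step that is not explicit linear algebra is sampling from \eqref{density}. This density is log-concave, can be evaluated up to a constant factor, has its mode at the origin, and has covariance between $I/2$ and $I$. It can therefore be sampled to total variation distance $0.01$ in polynomial time \cite{LV07}.

With such samples, one trial in the proof of Proposition \ref{step} succeeds with probability greater than $1/2$. The conditions \eqref{step-cond} can be checked directly, and a failed trial is repeated. At most $r$ successful trials are needed in Theorem \ref{decor}.

\section{Uniformly bounded bases of holomorphic sections}\label{holo}

In this section we use the complex case of Theorem \ref{flat} to answer the question from complex analysis recalled in Section \ref{intro}.

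Let $M$ be a compact complex manifold of complex dimension $d\ge1$, equipped with a Hermitian metric and its volume form. Let $L$ be a positive Hermitian holomorphic line bundle over $M$. We write $H^0(M,L^k)$ for the space of holomorphic sections of $L^k$, with its $L^2$ inner product, and $m_k$ for its dimension. We use the classical fact that $m_k/k^d$ has a positive limit as $k\to\infty$ (see, for example, \cite{SZ03}).

We first record two standard sampling estimates, with a proof.

\begin{lemma}\label{sampling}
There is a constant $B_1$ such that, for all sufficiently large $k$, some finite set $Z_k\subset M$ satisfies
\[
\|s\|_{L^\infty}\le2\max_{z\in Z_k}|s(z)|,\qquad\sum_{z\in Z_k}|s(z)|^2\le B_1k^d\|s\|_{L^2}^2\qquad\forall s\in H^0(M,L^k).
\]
\end{lemma}

\begin{proof}
By compactness, there is $B\ge1$ such that every $z\in M$ is the center of a holomorphic coordinate ball of fixed radius with the following properties. The coordinates $\zeta$ distort distances and volumes by at most the factor $B$, and they cover a metric ball of fixed radius about $z$. Moreover, $L$ has a holomorphic frame $e$ there with $|e|=\exp(-\varphi)$ and $|\varphi(\zeta)|\le B\|\zeta\|^2$. The constant and linear terms of $\varphi$ are removed by multiplying the frame by the exponential of an affine holomorphic function.

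Locally we have $s=g\,e^{\otimes k}$ with $g$ holomorphic, and $|s|=|g|\exp(-k\varphi)$. For large $k$, the ball $\|\zeta\|\le k^{-1/2}$ lies in the chart, and on it $|g|\le\exp(B)|s|$.

Take the center $z$ to be a point where $|s|$ is maximal. The Schwarz lemma gives, on this ball,
\[
|g(\zeta)-g(0)|\le2\exp(B)\sqrt k\,\|\zeta\|\,\|s\|_{L^\infty}.
\]
Also $|g(0)|=\|s\|_{L^\infty}$ and $|k\varphi(\zeta)|\le Bk\|\zeta\|^2$. Hence there is $\delta\in(0,1)$, depending only on $B$, such that $|s|\ge\frac12\|s\|_{L^\infty}$ within distance $\delta/\sqrt k$ of $z$. Let $Z_k$ be a maximal $\delta/\sqrt k$-separated subset of $M$. The first estimate follows.

For $z\in Z_k$, use the chart centered at $z$. By the sub-mean value inequality, $|s(z)|^2=|g(0)|^2$ is at most the average of $|g|^2$ over $\|\zeta\|<\delta/(2B\sqrt k)$. This is at most a constant times $k^d$ times the integral of $|s|^2$ over the open metric ball of radius $\delta/(2\sqrt k)$ about $z$. These balls are disjoint, and summing gives the second estimate.
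\end{proof}

\begin{theorem}\label{sections}
There is a constant $B_2$, depending only on $M$, $L$ and their metrics, such that for every $k\ge1$ the space $H^0(M,L^k)$ has an orthonormal basis $s_1,\dots,s_{m_k}$ with $\|s_j\|_{L^\infty}\le B_2$ for all $j$.
\end{theorem}

\begin{proof}
Finitely many values of $k$ can be absorbed into $B_2$, so let $k$ be large. Fix an orthonormal basis of $H^0(M,L^k)$, and identify the fiber of $L^k$ at each point of $Z_k$ isometrically with $\C$. Let $A$ be the matrix of the map $s\mapsto(s(z))_{z\in Z_k}$. By Lemma \ref{sampling}, $\|A\|^2\le B_1k^d$.

Change the basis by the unitary matrix $Q$ of Theorem \ref{flat}, with $S=0$. The new basis satisfies
\[
\|s_j\|_{L^\infty}\le2\|AQ\|_{\max}\le2C\sqrt{B_1k^d/m_k},
\]
and the right-hand side is bounded in $k$.
\end{proof}

\begin{corollary}
For every $n\ge2$, the Hardy space $H^2$ of the unit ball of $\C^n$ has an orthonormal basis of homogeneous polynomials that are uniformly bounded on the ball.
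\end{corollary}

\begin{proof}
Apply Theorem \ref{sections} to the hyperplane bundle over $\C\mathbb P^{n-1}$, with the Fubini--Study metrics. The sections of its $k$th power are the homogeneous polynomials of degree $k$. Their $L^\infty$ and $L^2$ norms are those on the unit sphere, up to a fixed normalization of volume. Homogeneous polynomials of different degrees are orthogonal, and together with the constants they span a dense subspace of $H^2$.
\end{proof}

\section{Concluding remarks}\label{concl}

We have shown that sparse orthonormal loadings can always be rotated so as to satisfy the correlation constraints of Lu and Zhang. The explained variance is unchanged, and the number of nonzero loadings grows by a factor whose worst-case order is $\|\Sigma\|^2/\Delta^2$. The underlying reason is that every subspace has a flat orthonormal basis.

The result has two limitations. First, the constant produced by our proof is very large, and the theorems give no numerical guidance for data sets with a handful of components. Finding a moderate value of $C$ in Theorem \ref{flat} would be valuable. Second, the rotations control the largest covariance, which is the quantity constrained in \eqref{LZ}. They need not reduce the sum of the squared covariances, which enters the adjusted variance of \cite{LZ12}. They also nearly equalize the variances within each block, so an ordering of the components by variance survives only at the level of blocks.

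Some questions remain open. The examples in Proposition \ref{lower2} have at most order $\Delta^{-2}$ components. When there are many more components and the partition may be chosen freely, a smaller factor may suffice, and we have not determined the cost as a function of both $r$ and $\Delta$. We also do not know the optimal dependence on the condition number when correlations are constrained in place of covariances. Finally, it would be useful to have a deterministic algorithm for Theorem \ref{flat}.

\end{document}
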